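\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hf}{\tfrac12}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Tight Worst-Case Rates for the Accelerated Proximal\\ Bundle Method with General Minorant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated proximal bundle method (APBM) of Zheng, Yin, Yang and Wu replaces the tangent plane in Nesterov's method by any convex minorant above that plane, and keeps the $O(1/k^2)$ rate. We determine how much strong convexity improves this guarantee, for step-size $1/L$ and without restarts. Nesterov's method then converges linearly. For APBM, the worst-case error over all such models and all dimensions is $\Theta(LR^2\min\{1/k^2,\kappa^2/k^3\})$, where $\kappa$ is the condition number and $R$ is the initial distance to the minimizer. One extra tangent plane, taken at the previous iterate, can already keep the error at order $LR^2/k^2$ for order $\kappa^2$ iterations. On smooth convex functions, the smallest gradient norm in $N$ iterations has worst-case order $LR/N$ over the same class of models, against $O(LR/N^{3/2})$ for Nesterov's method. Conversely, both guarantees of Nesterov's method survive if each model gains nothing but the newest tangent plane.
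\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{problem}
\underset{x\in\R^n}{\operatorname{minimize}}~~f(x),
\end{equation}
with $f$ convex and $L$-smooth. Let $x^\star$ be a minimizer and $R=\|x^0-x^\star\|$. When $f$ is $\mu$-strongly convex, let $\kappa=L/\mu$.

Bundle methods solve \eqref{problem} by proximal steps on a lower model of $f$. Several accelerated versions use an inner loop \cite{liao,fersztand,lin}. The APBM of \cite{zheng} has none. It runs accelerated gradient descent (AGD) \cite{nesterov,beck} with the tangent plane replaced by an arbitrary convex function between that plane and $f$. The main result of \cite{zheng} is that all these models give
\begin{equation}\label{source}
f(x^k)-f(x^\star)\le\frac{2LR^2}{(k+1)^2}.
\end{equation}

For the crudest model, which gives AGD itself, more is known. Under strong convexity AGD converges linearly, although its momentum does not use $\mu$ \cite{li,bao,wang}; the step-size $1/L$ is covered in \cite{bao}. Without strong convexity, its smallest gradient norm in $N$ iterations is $O(LR/N^{3/2})$ \cite{kim,shi}. Every other model is at least as accurate as the tangent plane, so one might expect \eqref{source} to admit the same two improvements. We are not aware of earlier work that decides this.

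We show that neither improvement holds for general models, and we find the rates that do. Our contributions, all for step-size $1/L$ without restarts, are the following.
\begin{enumerate}[label=\arabic*)]
\item Over the models allowed in \cite{zheng} and over all dimensions, the worst-case error under strong convexity is $\Theta(LR^2\min\{k^{-2},\kappa^2k^{-3}\})$. For each $\kappa$, one example attains this order at every $k$.
\item For $k$ up to order $\kappa^2$, the lower bound holds for a simple implementable model with two tangent planes. Gradient descent has error $e^{-\Omega(\kappa)}LR^2$ by the end of this range.
\item Over the same models as in 1), the smallest gradient norm on smooth convex functions has worst-case order exactly $LR/N$.
\item One further condition restores linear convergence and the $N^{-3/2}$ rate. The four specific models listed in \cite{zheng} satisfy it, provided that discarded cuts are never brought back.
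\end{enumerate}

Our examples prescribe a trajectory and then fit a function to it, as in performance estimation \cite{taylor}. Rotating trajectories were used for the heavy-ball method in \cite{goujaud} and for AGD with constant momentum in \cite{pokutta}. A cubic rate also appears for the differential equation of AGD on quadratics \cite{su}, and \cite{bao} contrasts it with the linear rate of AGD. What is new here is that a valid extra cut can cancel the damping behind this difference, and that strong convexity needs order $\kappa^2$ iterations to take effect when it does.

Section \ref{sec:alg} describes the method and its models. Section \ref{sec:conv} states the results, Section \ref{sec:ex} gives a planar example, and Section \ref{sec:end} concludes. The proofs are in the Appendix.

\textbf{Notations and definitions.} Norms are Euclidean. The \emph{cut} of $f$ at $y$ is $\ell_y(x)=f(y)+\ip{\nabla f(y)}{x-y}$. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz, and $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute too, and for vectors $O(\cdot)$ refers to the norm.

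\section{Algorithm}\label{sec:alg}
We first recall the iteration, then describe the models, and finally give a test for whether a proposed step can occur.

\subsection{The iteration}
Starting from $y^1=x^0$ and $t_1=1$, APBM computes for $k\ge1$
\begin{align}
x^k&=\arg\min_x~\hat f^k(x)+\tfrac L2\|x-y^k\|^2,\label{step}\\
y^{k+1}&=x^k+\beta_k(x^k-x^{k-1}),\qquad
\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2.\label{mom}
\end{align}
We put $t_0=\beta_0=0$. Then $t_k^2=t_{k+1}^2-t_{k+1}$, and $t_k\ge(k+1)/2$ for $k\ge1$. Also $\beta_1=0$ and $0<\beta_k<1$ for $k\ge2$. Since $t_{k+1}-t_k=\hf+O(1/k)$, we have $t_k=k/2+O(\log(k+1))$, and hence
\begin{equation}\label{beta}
1-\beta_k=3/k+O(k^{-3/2}).
\end{equation}

\subsection{Classes of models}
The bound \eqref{source} is proved in \cite{zheng} under the following assumption.
\begin{assumption}\label{A1}
Each $\hat f^k$ is convex and satisfies $\ell_{y^k}\le\hat f^k\le f$.
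\end{assumption}
The unaccelerated bundle method takes its cuts at the iterates. Keeping the latest of these gives the \textbf{two-point model}
\begin{equation}\label{twopoint}
\hat f^k=\max\{\ell_{y^k},\ell_{x^{k-1}}\},
\end{equation}
which satisfies Assumption \ref{A1} and costs one more oracle call per iteration. The next condition singles out the models that learn only from the extrapolated point.
\begin{assumption}\label{A2}
For every $k\ge1$, $\hat f^{k+1}\le\max\{\hat f^k,\ell_{y^{k+1}}\}$.
\end{assumption}
It holds for the following models of \cite{zheng}.
\begin{itemize}[leftmargin=*]
\item \textbf{Polyak model}: the maximum of $\ell_{y^k}$ and a fixed constant lower bound on $f$.
\item \textbf{Cutting-plane and Polyak cutting-plane models}: $\max_{j\in S^k}\ell_{y^j}$, without or with that constant, provided that $S^{k+1}\subseteq S^k\cup\{k+1\}$. This includes sliding windows and full memory.
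\item \textbf{Two-cut model}: the maximum of $\ell_{y^k}$ and a supporting plane of $\hat f^{k-1}$ at $x^{k-1}$.
\end{itemize}

\subsection{Possible solutions of the subproblem \eqref{step}}
Let $f$ be differentiable and strongly convex. Given $x$ and $y$, there is a unique point $p$ with $\nabla f(p)=L(y-x)$. Define the \emph{slack}
\[
\sigma_f(x,y)=\ell_p(x)-\ell_y(x).
\]
\begin{lemma}\label{lem:slack}
If $\sigma_f(x,y)\ge0$, then $x$ minimizes $\max\{\ell_y,\ell_p\}+\frac L2\|\cdot-y\|^2$.
\end{lemma}
\begin{proof}See Appendix \ref{app:slack}.\end{proof}
A gradient step has slack zero. For a separable function, the slack is the sum of the slacks of the blocks, so a surplus in one block can cover a deficit in another.

\section{Convergence Analysis}\label{sec:conv}
We use the same problem class as \cite{zheng}.
\begin{assumption}\label{A3}
The function $f$ is convex and $L$-smooth and has a minimizer $x^\star$.
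\end{assumption}
Strong convexity does improve \eqref{source} for every model, once $k$ exceeds order $\kappa^2$.
\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{A1} and \ref{A3} hold and that $f$ is $\mu$-strongly convex. Then, for all $k\ge1$,
\[
f(x^k)-f(x^\star)\le CLR^2\min\{k^{-2},\kappa^2k^{-3}\}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

The next lemma is the main construction. After a fixed number of steps, the cut at $x^{k-1}$ is the active one in \eqref{twopoint}, so APBM takes heavy-ball steps. The iterates follow a curve that turns by an angle of order $k^{-1/4}$ per step and keeps entering new dimensions.
\begin{lemma}\label{lem:slow}
There is an absolute integer $K$, with $\beta_k\ge\hf$ for all $k\ge K-1$, such that the following holds for every integer $N\ge K$. There are a $1$-smooth, $(c/\sqrt N)$-strongly convex function $f$ in dimension at most $N+1$, with $\min f=f(0)=0$, and a point $x^0$ with $\|x^0\|\le C$, for which APBM with $L=1$ and the model \eqref{twopoint} satisfies
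\begin{gather*}
f(x^k)\ge k^{-2}\quad\text{and}\quad\|\nabla f(x^k)\|\ge ck^{-5/4}\qquad(1\le k\le N),\\
\sigma_f(x^k,y^k)=0\quad(1\le k\le K),\qquad
\sigma_f(x^k,y^k)\ge\frac1{40kN^2}\quad(K<k\le N).
\end{gather*}
\end{lemma}
\begin{proof}See Appendix \ref{app:slow}.\end{proof}

The surplus of slack can sustain the planar rotation of Section \ref{sec:ex} until time $N$. This shows that Theorem \ref{thm:upper} is tight in both $k$ and $\kappa$.
\begin{theorem}\label{thm:lower}
Let $0<\mu\le L$ and $R>0$. Each statement below holds for some $L$-smooth, $\mu$-strongly convex $f$ in dimension $O(\kappa^2)$ and some $x^0$ with $\|x^0-x^\star\|=R$.
\begin{enumerate}[label=(\alph*)]
\item For suitable models satisfying Assumption \ref{A1}, each the maximum of two cuts of $f$,
\[
f(x^k)-f(x^\star)\ge cLR^2\min\{k^{-2},\kappa^2k^{-3}\}\qquad\text{for all }k\ge1.
\]
\item With the two-point model \eqref{twopoint}, $f(x^k)-f(x^\star)\ge cLR^2/k^2$ for all $1\le k\le c\kappa^2$.
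\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

The same examples settle the rate of the gradient norm.
\begin{theorem}\label{thm:grad}
Let $N\ge1$ and $L,R>0$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{A1} and \ref{A3}, some $k\in\{1,\dots,N\}$ satisfies $\|\nabla f(x^k)\|,\|\nabla f(y^k)\|\le8LR/(N+1)$.
\item Some instance in dimension $O(N)$ satisfies these assumptions and has $\|\nabla f(x^k)\|,\|\nabla f(y^k)\|\ge cLR/N$ for all $1\le k\le N$.
\item Some instance in dimension $O(N)$ satisfies Assumption \ref{A3} and, with the model \eqref{twopoint}, has $\|\nabla f(x^k)\|\ge cLR/N^{5/4}$ for all $1\le k\le N$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Better rates therefore require more than Assumption \ref{A1}. Assumption \ref{A2} is enough, with constants that do not depend on the bundle size.
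\begin{theorem}\label{thm:good}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Then
\[
\sum_{k\ge1}k^2\big(\|\nabla f(x^k)\|^2+\|\nabla f(y^k)\|^2\big)\le CL^2R^2,
\]
so the smallest gradient norm in $N$ iterations is $O(LR/N^{3/2})$. If $f$ is also $\mu$-strongly convex, then $f(x^k)-f(x^\star)\le CLR^2k^{-2}e^{-ck/\kappa}$ for all $k\ge1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:good}.\end{proof}

\begin{rem}\label{rem:short}
The lower bounds rely on the full step-size $1/L$ prescribed in \cite{zheng}. If $f$ is $L'$-smooth with $L'<L$, then Theorem \ref{thm:good} holds without Assumption \ref{A2}, with constants depending on $L'/L$ (see Appendix \ref{app:good}).
\end{rem}

\section{An Explicit Example}\label{sec:ex}
Linear convergence already fails on the least squares problem $f(x)=\hf\|x\|^2$ in $\R^2=\mathbb C$, with $L=\mu=1$. AGD solves this problem in one step. Here $p=y-x$, so $\sigma_f(x,y)=\ip xy-\frac32\|x\|^2$.

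Let the iterates turn by sixty degrees at each step, that is, $x^k=\rho_ke^{i\pi k/3}$. Then \eqref{mom} gives, for $k\ge0$ and with $\rho_{-1}=0$,
\begin{equation}\label{hex}
\begin{split}
\ip{y^{k+1}}{e^{i\pi(k+1)/3}}&=\hf\big[(1+\beta_k)\rho_k+\beta_k\rho_{k-1}\big],\\
\sigma_f(x^{k+1},y^{k+1})&=\hf\rho_{k+1}\big[(1+\beta_k)\rho_k+\beta_k\rho_{k-1}-3\rho_{k+1}\big].
\end{split}
\end{equation}
The slack vanishes when
\begin{equation}\label{rec}
3\rho_{k+1}=(1+\beta_k)\rho_k+\beta_k\rho_{k-1}.
\end{equation}
For Theorem \ref{thm:lower}, we also allow the radius to be held fixed for a while.
\begin{lemma}\label{lem:hex}
Let $N\ge K$ and $\rho_0>0$. Put $\rho_{k+1}=\rho_k$ for $K\le k<N$, and use \eqref{rec} for all other $k\ge0$. Then $\rho_k\ge c\rho_0\min\{1,(N/k)^{3/2}\}$ for all $k\ge1$. The slack $\sigma_f(x^k,y^k)$ is at least $-C\rho_0^2/k$ for $K<k\le N$, and is zero otherwise.
\end{lemma}
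\begin{proof}See Appendix \ref{app:hex}.\end{proof}
For $N=K$ all slacks vanish. By Lemma \ref{lem:slack}, the sequence is then a run of APBM under Assumption \ref{A1}, and $f(x^k)\ge cR^2/k^3$ for every $k\ge1$.

\section{Conclusion}\label{sec:end}
For the general models of \cite{zheng} at step-size $1/L$, strong convexity improves the worst-case error of APBM by exactly one power of $k$, and only after order $\kappa^2$ iterations. The gradient rate of AGD is lost as well. Models that gain only the newest cut keep both guarantees of AGD. We have not determined the dependence on $\kappa$ in fixed dimension, the exact rate of the two-point model beyond order $\kappa^2$ iterations, or that of cutting-plane models that recall discarded cuts.

\section*{Appendix}
By translation and scaling, we assume throughout that $L=1$, $x^\star=0$ and $f(0)=0$. Appendices \ref{app:upper} and \ref{app:good} share their notation, while that of Appendix \ref{app:slow} is local.

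\subsection{Proof of Lemma \ref{lem:slack}}\label{app:slack}
The cut $\ell_p$ attains the maximum at $x$. Hence its slope $y-x$ is a subgradient of the model at $x$, which is the optimality condition.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\emph{Step 1: estimates under Assumptions \ref{A1} and \ref{A3} alone.} For $k\ge1$ define
\begin{gather*}
v_k=x^k-x^{k-1},\quad s_k=y^k-x^k,\quad g_k=\nabla f(y^k),\quad w_k=y^k-g_k,\quad h_k=g_k-s_k=x^k-w_k,\\
F_k=f(y^k)-\hf\|g_k\|^2,\qquad P_k=F_k+\hf\|h_k\|^2,\qquad E_k=P_k+\hf\|v_k\|^2.
\end{gather*}
Then $v_{k+1}=\beta_kv_k-s_{k+1}$. Smoothness at $y^k$ gives $f(u)\le F_k+\hf\|u-w_k\|^2$ for all $u$. In particular $F_k\ge0$ and $f(x^k)\le P_k$. Taking $u=w_k+s$ shows that every affine minorant $a$ of $f$ with slope $s$ satisfies
\begin{equation}\label{minor}
a(x^k)\le P_k-\hf\|s-h_k\|^2.
\end{equation}

By optimality in \eqref{step}, the function $a_k=\hat f^k(x^k)+\ip{s_k}{\cdot-x^k}$ satisfies $a_k\le\hat f^k\le f$. With $b_k=\hat f^k(x^k)-\ell_{y^k}(x^k)\ge0$,
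\begin{equation}\label{ak}
a_k(x^k)=P_k+b_k-\hf\|s_k\|^2.
\end{equation}
Comparing with \eqref{minor} gives $\|h_k-s_k\|\le\|s_k\|$. Also, $a_k(s_k)\le f(s_k)\le\hf\|s_k\|^2$ gives $a_k(0)\le-\hf\|s_k\|^2$. Therefore
\begin{equation}\label{sizes}
\|h_k\|\le2\|s_k\|,\qquad\|g_k\|\le3\|s_k\|,\qquad\|\nabla f(x^k)\|\le4\|s_k\|,\qquad P_k\le\ip{s_k}{x^k}.
\end{equation}

Let $e_k=s_{k+1}-h_k$ and $D_k=P_k-a_{k+1}(x^k)+b_{k+1}$. By \eqref{minor}, $D_k\ge\hf\|e_k\|^2+b_{k+1}$. By \eqref{ak}, $a_{k+1}(x^k)=E_{k+1}+b_{k+1}-\hf\beta_k^2\|v_k\|^2$. Thus
\begin{equation}\label{energy}
E_{k+1}=E_k-\hf(1-\beta_k^2)\|v_k\|^2-D_k,
\end{equation}
and $E_k$ is nonincreasing.

We also use the potential of \cite{beck,zheng}, with $P_k$ in place of $f(x^k)$. Let $z_0=x^0$ and $z_k=x^{k-1}+t_kv_k$, so that $z_{k+1}=z_k-t_{k+1}s_{k+1}$. Let $V_k=t_k^2P_k+\hf\|z_k\|^2$, with $P_0=D_0=0$. Expanding $a_{k+1}$ around $x^{k+1}$ and using \eqref{ak} gives
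\[
t_k^2a_{k+1}(x^k)+t_{k+1}a_{k+1}(0)=V_{k+1}+t_{k+1}^2b_{k+1}-\hf\|z_k\|^2.
\]
Hence $V_k-V_{k+1}\ge t_k^2D_k+\hf t_{k+1}\|s_{k+1}\|^2$ for $k\ge0$, where $V_0=R^2/2$. In particular $\|z_k\|\le R$. As $x^k$ lies between $x^{k-1}$ and $z_k$, we get $\|x^k\|\le R$ and $\|v_k\|\le2R/t_k$. We conclude that
\begin{equation}\label{sums}
E_k\le\frac{10R^2}{k^2},\qquad\sum_{k\ge1}t_k^2D_k\le\frac{R^2}2,\qquad\sum_{k\ge1}t_k\|s_k\|^2\le R^2.
\end{equation}

\emph{Step 2: three one-step inequalities.} Now let $f$ be $\mu$-strongly convex, with $\mu=1/\kappa$. We drop the index $k$, write a prime for the index $k+1$, and put $d=w'-w$. Then
\begin{equation}\label{state}
v'=\beta v-h-e,\qquad h'=\beta v-e-d,\qquad g'=\beta v+h-d.
\end{equation}
The vectors $v,h,v',h'$ are $O(\sqrt E)$, and hence so are $e$ and $d$. Strong convexity gives $x,x'=O(\sqrt{\kappa E})$. By \eqref{beta} and \eqref{energy},
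\begin{equation}\label{I1}
E'-E\le-\tfrac3k\|v\|^2-\hf\|e\|^2+O(Ek^{-3/2}).
\end{equation}

The interpolation inequality of \cite[Theorem 4]{taylor} implies
\[
f(y)\ge f(y')+\ip{g'}{y-y'}+\hf\|g-g'\|^2+\tfrac\mu2\|(y-g)-(y'-g')\|^2.
\]
(The sharp coefficient of the last norm is $\frac{\mu}{2(1-\mu)}$. For $\mu=1$ that norm vanishes.) In our notation, this is $F'-F\le\ip{g'}d-\frac\mu2\|d\|^2$. The form $Q(v,h)=\|v\|^2-\ip vh+\|h\|^2$ satisfies
\[
Q(v-h,v-d)=Q(v,h)-\ip{v+h-d}d.
\]
Let $T=F+Q(v,h)$, so that $0\le T\le CE$. The last two facts and \eqref{state} give
\begin{equation}\label{I2}
T'-T\le-\tfrac\mu2\|d\|^2+O\big(\sqrt E\|e\|+E/k\big).
\end{equation}

Finally, let $J=\ip xv-\hf\|h\|^2-\|v\|^2=O(\sqrt\kappa E)$. By \eqref{sizes},
\[
\ip{x'}{v'}-\ip xv=\ip{v'}v-\ip{s'}{x'}-(1-\beta)\ip{x'}v\le\ip{v'}v-P'+O(\sqrt\kappa E/k).
\]
In the identity $2\ip{v'}v=\|v'\|^2+\|v\|^2-\|v'-v\|^2$, replace $\|v\|^2$ by $\|h'\|^2$ and $\|v'-v\|^2$ by $\|h\|^2$, with the errors given by \eqref{state}. This yields
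\begin{equation}\label{I3}
J'-J\le\|v\|^2-E'+O\big(\sqrt E(\|e\|+\|d\|)+\sqrt\kappa E/k\big).
\end{equation}

\emph{Step 3: combining them.} For $k\ge\kappa^2$, let
\[
\theta_k=(\kappa/k^2)^{1/3},\qquad H_k=E_k+\theta_kT_k+\tfrac3kJ_k.
\]
We have $k^{-2/3}\le\theta\le1$ and $\sqrt\kappa/k=\theta^{3/2}\le\theta$. Thus $H=E(1+O(\theta))$, and each of $k^{-3/2}$, $\theta/k$ and $\sqrt\kappa/k^2$ is at most $\theta^2$. Add \eqref{I1}, \eqref{I2} and \eqref{I3} with weights $1$, $\theta$ and $3/k$. Since $\theta'\le\theta$ and $T'\ge0$,
\[
H'-H+\tfrac3kE'\le-\hf\|e\|^2-\frac\theta{2\kappa}\|d\|^2+C\sqrt E\Big(\theta\|e\|+\frac{\|d\|}k\Big)+C\theta^2E.
\]
Maximizing over $\|e\|$ and $\|d\|$ bounds the right side by $C(\theta^2+\kappa/(\theta k^2))E=2C\theta^2E$.

Take $k_1=\lceil C_1\kappa^2\rceil$, with $C_1\ge1$ an absolute constant so large that $E_k/2\le H_k\le2E_k$ for $k\ge k_1$. Then
\[
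(1+3/k)H_{k+1}\le(1+C\theta_k^2)H_k\qquad(k\ge k_1).
\]
Moreover, $\sum_{k\ge k_1}\theta_k^2=O(\kappa^{2/3}k_1^{-1/3})=O(1)$. Hence $E_k\le C(k_1/k)^3E_{k_1}\le C\kappa^2R^2/k^3$ for $k\ge k_1$. Together with the first bound in \eqref{sums}, this proves the theorem.\qed

\subsection{Proof of Lemma \ref{lem:slow}}\label{app:slow}
A \emph{datum} $(w,p,F)$ consists of a position, a slope and a value. The \emph{gap} from $(w,p,F)$ to $(w',p',F')$ is $F'-F-\ip p{w'-w}$. A finite family of data is \emph{$\nu$-consistent} if every such gap is at least $\frac\nu2\|w'-w\|^2$. For such a family, define
\begin{equation}\label{env}
\mathcal F(z)=\max_{(w,p,F)}\big\{F+\ip p{z-w}+\tfrac\nu2\|z-w\|^2\big\},\qquad
f(x)=\min_z\big\{\mathcal F(z)+\hf\|x-z\|^2\big\}.
\end{equation}
Then $\mathcal F$ is $\nu$-strongly convex, so its Moreau envelope $f$ is $1$-smooth and $\frac\nu{1+\nu}$-strongly convex. Every datum satisfies
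\begin{equation}\label{fit}
\mathcal F(w)=F,\qquad p\in\partial\mathcal F(w),\qquad\nabla f(w+p)=p,\qquad f(w+p)=F+\hf\|p\|^2.
\end{equation}
We will choose absolute constants in the following order: $A$, then $K$ large and $\eta$ small, then $\Lambda$, then $M$. In Steps 1 and 2, the constants in $O(\cdot)$ depend on none of them.

\emph{Step 1: a slowly turning curve.} Fix a $C^\infty$ function $\psi$ supported in $[0,1]$ with $\int(\psi')^2=1$, and let $\Phi(\alpha)=\psi(\cdot-\alpha)\in L^2(\R)$. All derivatives of $\Phi$ have constant norm, and
\[
\|\Phi'\|=1,\qquad\ip{\Phi'}{\Phi''}=0,\qquad\ip\Phi{\Phi''}=-1,\qquad\Phi(\alpha)\perp\Phi(\alpha')\ \text{ if }|\alpha-\alpha'|\ge1.
\]
Integration by parts gives, for any $\phi$,
\[
G(\alpha):=\ip{\Phi''(\phi)}{\Phi(\phi+\alpha)-\Phi(\phi)}=\hf\|\Phi'(\alpha)-\Phi'(0)\|^2.
\]
The function $G$ is smooth and even, vanishes only at $0$, has $G''(0)>0$, and equals $1$ outside $[-1,1]$. Hence $G(\alpha')\ge G(\alpha)$ whenever $|\alpha'|\ge|\alpha|$ and $|\alpha|$ is small enough. For $|\alpha|\le3$ we have $c\alpha^2\le G(\alpha)\le C\alpha^2$, and likewise $\|\Phi(\alpha)-\Phi(0)\|\ge c|\alpha|$.

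Put $\nu=\eta/\sqrt N$, and define the following functions of $\tau\in[1,N+1]$:
\begin{gather*}
\phi=\tfrac43\tau^{3/4},\qquad\omega=\phi'=\tau^{-1/4},\qquad\varepsilon=\omega+\nu/\omega^2,\\
W=3+\tau^{-1/8}-(\tau/N)^{1/8},\qquad\delta=\tau^{-1/8}+(\tau/N)^{1/8},\\
r=\tau^{-3/4}\sqrt W,\qquad X=r\,\Phi(\phi),\qquad E=r^2\omega^2=W/\tau^2,\qquad U=\big(\tfrac32W-\tfrac1{20}\delta\big)/\tau^2.
\end{gather*}
On $[K,N]$ we have $2\le W\le4$, $\delta\le2$ and $\varepsilon\le(K^{-1/8}+\eta)\delta$. Thus the choice of $K$ and $\eta$ makes both $\varepsilon$ and $\varepsilon/\delta$ as small as we wish, uniformly in $N$. Direct differentiation gives
\begin{equation}\label{Uprime}
-\tau^3U'=3W+\tfrac{13}{160}\tau^{-1/8}+\tfrac{15}{160}(\tau/N)^{1/8}\ge3W+\delta/20.
\end{equation}

Let $X_k=X(k)$ for $K-1\le k\le N+1$ and $v_k=X_k-X_{k-1}$. For $K\le k\le N$, let
\[
h_k=\beta_kv_k-v_{k+1},\qquad w_k=X_k-h_k,\qquad F_k=U(k)-\hf\|v_k\|^2-\hf\|h_k\|^2.
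\]
Below, functions without an argument are evaluated at $\tau=k$, and $\Phi^{(i)}$ at $\phi(k)$. Differentiating $r$ or $\omega$ costs a factor $O(1/\tau)=O(\omega^4)$. Therefore $X^{(i)}=r\omega^i[\Phi^{(i)}+O(\omega^3)]$ for $i\le4$, at every real $\tau$ in the range. Taylor's formula and \eqref{beta} give
\begin{gather*}
v_{k+1}+v_k=2r\omega[\Phi'+O(\omega^2)],\qquad v_{k+1}-v_k=r\omega^2[\Phi''+O(\omega^2)],\\
h_k=-r\omega^2[\Phi''+O(\omega^2)],\qquad w_k=r[\Phi+\omega^2\Phi''+O(\omega^4)].
\end{gather*}
Taking inner products, we obtain $\|v_{k+1}\|^2-\|v_k\|^2=O(E\omega^3)$ and
\begin{equation}\label{local}
\begin{gathered}
\|v_k\|^2=E[1+O(\omega^2)],\qquad\|h_k\|^2=E\omega^2[\|\psi''\|^2+O(\omega^2)],\\
\ip{h_k}{w_k}=E[1+O(\omega^2)],\qquad F_k=k^{-2}[W-\delta/20+O(\omega^2)].
\end{gathered}
\end{equation}
The increments of $U(k)$ and $\|h_k\|^2$ are $O(E\omega^4)$, so $F_{k+1}-F_k=O(E\omega^3)$.

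Let $j\in[K,N]$ be an integer with $\alpha=\phi(j)-\phi(k)\in[-3,3]$. Then $|j-k|=O(|\alpha|/\omega)$, so $r(j)/r$ and $\omega(j)/\omega$ are $1+O(\omega^3|\alpha|)$. If $j\ne k$, then $|\alpha|\ge\omega/2$. It follows that
\begin{equation}\label{near}
\begin{gathered}
w_j-w_k=r[\Phi(\phi+\alpha)-\Phi(\phi)+O(\omega^2|\alpha|)],\qquad F_j-F_k=O(E\omega^2|\alpha|),\\
\ip{h_k}{w_k-w_j}=E[G(\alpha)+O(\omega^2|\alpha|)].
\end{gathered}
\end{equation}

\emph{Step 2: the main data are $\nu$-consistent.} The main data are $(0,0,0)$, the triples $(w_k,h_k,F_k)$ for $K\le k\le N$, and the triples $(w_k,p_k,F_k)$ for $K<k\le N$, where
\[
p_k=h_k+(1+\varepsilon)h_{k-1}+A\varepsilon\omega^2v_k.
\]
The second slope $p_k$ will serve to bound the cut at $y^k$.

First consider pairs that contain the origin. We have $\nu\|w_k\|^2=O(\varepsilon k^{-2})$ and $\ip{p_k-h_k}{w_k}=E[1+O((1+A)\varepsilon)]>0$. As $\varepsilon/\delta$ is small, \eqref{local} gives
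\begin{equation}\label{origin}
F_k\ge k^{-2}+\tfrac\nu2\|w_k\|^2,\qquad\ip p{w_k}-F_k\ge\tfrac\nu2\|w_k\|^2\quad\text{for }p\in\{h_k,p_k\}.
\end{equation}
This settles those pairs.

Next consider the gap from a datum with index $k$ to one with index $j$, and put $\alpha=\phi(j)-\phi(k)$. The case $j=k$ is trivial. If $|\alpha|>2$, then $w_j$ is orthogonal to $w_k$, $h_k$ and $p_k$, because their supports do not overlap. The required inequality then follows by adding the first part of \eqref{origin} at $j$ to the second at $k$.

Now let $0<|\alpha|\le2$, and write $\Delta(p)=F_j-F_k-\ip p{w_j-w_k}-\frac\nu2\|w_j-w_k\|^2$. Both $E\omega^2|\alpha|$ and $\nu\|w_j-w_k\|^2$ are $O(\varepsilon E\alpha^2)$. Hence \eqref{near} gives
\[
\Delta(h_k)=E[G(\alpha)+O(\varepsilon\alpha^2)]\ge0.
\]
For $p_k$, let $\alpha_1=\phi(k)-\phi(k-1)=\omega(1+O(\omega^4))$. Applying \eqref{near} with base index $k-1$ to the indices $j$ and $k$, and subtracting, gives
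\[
\ip{h_{k-1}}{w_k-w_j}=E[G(\alpha+\alpha_1)-G(\alpha_1)+O(\varepsilon\alpha^2)].
\]
This quantity is $O(E\alpha^2)$, so
\[
\Delta(p_k)=E\big[G(\alpha)+G(\alpha+\alpha_1)-G(\alpha_1)+O(\varepsilon\alpha^2)\big]+A\varepsilon\omega^2\ip{v_k}{w_k-w_j}.
\]
If $j=k-1$, then $\alpha=-\alpha_1$ and the three $G$ terms cancel. Since $\ip{v_k}{w_k-w_{k-1}}=E[1+O(\omega)]$, we get $\Delta(p_k)\ge(A/2-C)\varepsilon\omega^2E$. We fix $A$ so that this is nonnegative. For all other $j$, concavity of $\phi$ gives $|\alpha+\alpha_1|\ge\alpha_1$, so $G(\alpha+\alpha_1)\ge G(\alpha_1)$. The last term of $\Delta(p_k)$ is $O(A\varepsilon E\alpha^2)$. Thus $\Delta(p_k)\ge[c-C(1+A)\varepsilon]E\alpha^2\ge0$.

This proves consistency. The same estimates show that $\ip{h_K}{w_K-w}\ge0$ for every main position $w$.

\emph{Step 3: starting from rest.} We add a scalar coordinate and a bounded number of data, so that $K$ gradient steps lead onto the curve. The main data are bounded by an absolute constant, and $\|h_K\|\ge c$.

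Consider the \emph{junction datum} $(X_K,\Lambda h_K,\frac\Lambda2\|h_K\|^2)$. Its gap to a main datum $(w,p,F)$ is
\[
F+\tfrac\Lambda2\|h_K\|^2+\Lambda\ip{h_K}{w_K-w}\ge\tfrac\Lambda2\|h_K\|^2,
\]
and the reverse gap is $\frac\Lambda2\|h_K\|^2-O(1)$. Fix $\Lambda$ so that all these gaps are at least $1$. Put $X_k=0$ for $0\le k\le K-3$, and define $X_{K-2}$ by
\[
X_{K-1}+\beta_{K-1}(X_{K-1}-X_{K-2})-X_K=\Lambda h_K.
\]
All these vectors lie in $\mathcal H=\operatorname{span}\{X_{K-1},\dots,X_{N+1}\}$, which has dimension at most $N$.

Define a scalar sequence, up to an additive constant, by $u_1-u_0=-1$ and
\[
u_k-u_{k-1}=\beta_{k-1}(u_{k-1}-u_{k-2})-\begin{cases}1/k,&2\le k\le K,\\0,&k>K.\end{cases}
\]
Its increments are negative, and they are $O(k^{-3})$ by \eqref{beta}. We normalize it by $u_k\to0$, so that $0<u_k=O(k^{-2})$.

Choose a convex function $\Gamma:\R\to\R$ that vanishes on $(-\infty,u_K]$ and has a continuous, strictly increasing derivative on $[u_K,\infty)$, with $\Gamma'(u_k)=1/k$ for $1\le k\le K$. At $u_K$ this means the right derivative. For $3\le k\le K$ we have $u_k+1/k<u_{k-1}$. Hence some $\bar u_k\in(u_k,u_{k-1})$ satisfies $\bar u_k+\gamma_k=u_{k-1}$, where $\gamma_k=\Gamma'(\bar u_k)>1/k$.

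Our trajectory is $x^k=(X_k,Mu_k)\in\mathcal H\times\R$, with $y^1=x^0$ and $y^{k+1}$ given by \eqref{mom}. The final family of data has three parts:
\begin{enumerate}[label=(\roman*)]
\item the origin, and the lifted main data $((w_k,Mu_k),(p,0),F_k)$;
\item $(x^K,y^K-x^K,\frac\Lambda2\|h_K\|^2)$, whose $\mathcal H$-part is the junction datum;
\item $(x^k,y^k-x^k,M^2\Gamma(u_k))$ for $1\le k<K$, and $((X_{k-1},M\bar u_k),(0,M\gamma_k),M^2\Gamma(\bar u_k))$ for $3\le k\le K$.
\end{enumerate}
After division by $M$, each scalar slope is a subgradient of $\Gamma$ at the scalar position. Each gap is therefore $M^2$ times a nonnegative gap of $\Gamma$, plus an $\mathcal H$-part that is bounded independently of $M$ and $N$.

If one of two distinct data is of type (iii), their gap for $\Gamma$ is at least some $c>0$. Within (ii) and (iii), this follows from strict convexity, as the number of pairs is fixed. Between a position $u>u_K$ and a datum of type (i), the two gaps are at least $\Gamma(u)>0$ and $\Gamma'(u)(u-u_K)-\Gamma(u)>0$. The gaps between (i) and (ii) are at least $1$ by the choice of $\Lambda$. We can thus fix $M\ge2K$ so that every gap between distinct data, not both of type (i), is at least $1$, and so that
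\begin{equation}\label{bigger}
\|y^k-x^k\|^2=M^2/k^2+O(1)\le M^2\gamma_k^2\qquad(3\le k\le K).
\end{equation}

Within (i), lifting leaves the gaps unchanged and enlarges distances by at most an absolute factor. Indeed, $u_k\le C\|w_k\|$, which covers the origin and the orthogonal pairs $|\alpha|>2$. For $|\alpha|\le2$, we have $|u_j-u_k|\le Cr|\alpha|\le C\|w_j-w_k\|$ by \eqref{near}. Since all positions are bounded and $\nu\le1$, the whole family is $c\nu$-consistent.

Define $\mathcal F$ and $f$ by \eqref{env} with modulus $c\nu$. Then $f$ has the stated smoothness and strong convexity, $\min f=f(0)=0$, and $\|x^0\|\le C$.

\emph{Step 4: the trajectory is a run of APBM.} Let $k\le K$. By \eqref{fit}, $\nabla f(y^k)=y^k-x^k$, so this is a gradient step and its slack is zero. It is the step of the model \eqref{twopoint} if $\ell_{x^{k-1}}(x^k)\le\ell_{y^k}(x^k)$. For $k\le2$ the two cuts coincide. For any point $z$, with $p=\nabla f(z)$ and $w=z-p$, we have $p\in\partial\mathcal F(w)$ and
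\begin{equation}\label{cut}
\ell_z(x)=\mathcal F(w)+\ip p{x-w}-\hf\|p\|^2\le\mathcal F(x)-\hf\|p\|^2,
\end{equation}
with equality at $x=w$. For $3\le k\le K$ we have $\nabla f(x^{k-1})=(0,M\gamma_k)$, so \eqref{bigger} and \eqref{cut} give the required inequality.

Now let $K<k\le N$. We identify $\mathcal H$ with $\mathcal H\times\{0\}$. By \eqref{fit}, $\nabla f(x^{k-1})=h_{k-1}=y^k-x^k$. Thus $\sigma_f(x^k,y^k)=\ell_{x^{k-1}}(x^k)-\ell_{y^k}(x^k)$, and by Lemma \ref{lem:slack} it suffices to prove the stated bound on the slack. Put
\[
\tilde w=x^k-h_k,\qquad w=y^k-\nabla f(y^k),\qquad d=w-\tilde w,\qquad Z=\mathcal F(w)-F_k-\ip{h_k}d+\hf\|d\|^2.
\]
The identity in \eqref{cut} gives
\[
\ell_{y^k}(x^k)=\mathcal F(w)+\hf\|x^k-w\|^2-\hf\|h_{k-1}\|^2=f(x^k)+Z-\hf\|h_{k-1}\|^2.
\]
The point $w$ minimizes $\mathcal F+\hf\|y^k-\cdot\|^2$. Comparing with $\tilde w$ gives $Z\le\ip{h_{k-1}}d$. Since $p_k\in\partial\mathcal F(\tilde w)$,
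\[
Z-\hf\|d\|^2\ge\ip{p_k-h_k}d\ge(1+\varepsilon)Z-A\varepsilon\omega^2\|v_k\|\|d\|.
\]
Maximizing over $\|d\|$ yields $Z\le\hf A^2\varepsilon\omega^4\|v_k\|^2\le CA^2\varepsilon k^{-3}$.

We have $f(x^j)=U(j)-\hf\|v_j\|^2$ for $K\le j\le N$, and $v_k+h_{k-1}=\beta_{k-1}v_{k-1}$. Hence
\begin{align*}
\sigma_f(x^k,y^k)&=f(x^{k-1})-f(x^k)+\ip{h_{k-1}}{v_k}+\hf\|h_{k-1}\|^2-Z\\
&=U(k-1)-U(k)-\hf(1-\beta_{k-1}^2)\|v_{k-1}\|^2-Z\\
&\ge k^{-3}\big[\delta/20-C(1+A^2)\varepsilon\big],
\end{align*}
by \eqref{beta}, \eqref{Uprime} and \eqref{local}. Here $C$ does not depend on $K,\eta,\Lambda$ or $M$. The choice of $K$ and $\eta$ therefore makes the bracket at least $\delta/40\ge(k/N)^2/40$, as required.

Finally, for $K\le k\le N$ we have $f(x^k)\ge F_k\ge k^{-2}$ and $\|\nabla f(x^k)\|=\|h_k\|\ge ck^{-5/4}$. For $1\le k<K$ we have $\|\nabla f(x^k)\|\ge M/K\ge2$, using $x^1=y^2$ when $k=1$. Thus $f(x^k)\ge\hf\|\nabla f(x^k)\|^2\ge2$.\qed

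\subsection{Proof of Lemma \ref{lem:hex}}\label{app:hex}
The radii $\rho_0,\dots,\rho_K$ are fixed positive multiples of $\rho_0$. This gives the bound on $\rho_k$ for $k\le N$. By \eqref{hex}, the slack at step $k$ is at least $-\rho_K^2$ if $k=K+1\le N$, equals $-(1-\beta_{k-1})\rho_K^2$ if $K+1<k\le N$, and is zero otherwise. This proves the claim on the slack.

For $k\ge N$, let $q_k=\rho_k/\rho_{k-1}$. Then $q_k\ge\hf$, because $\beta_{k-1}\ge\hf$. By \eqref{rec},
\[
3|q_{k+1}-1|=|\beta_k(1/q_k-1)-2(1-\beta_k)|\le2|q_k-1|+2(1-\beta_k).
\]
Also $q_N=1$ if $N>K$, and $q_K$ is an absolute constant. Hence $q_k=1+O(1/k)$. The quantity $m_k=3\rho_k+\rho_{k-1}$ now satisfies
\[
\frac{m_{k+1}}{m_k}=1-(1-\beta_k)\frac{q_k+1}{3q_k+1}=1-\frac3{2k}+O(k^{-3/2}),
\]
and this ratio is at least $\hf$. Therefore $\rho_k\ge m_k/5\ge c\rho_0(N/k)^{3/2}$.\qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:grad}}\label{app:lower}
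Fix $N\ge K$. Let $f_1$ be the function of Lemma \ref{lem:slow}, and continue its trajectory by gradient steps after time $N$. Define $f(z,\xi)=f_1(z)+\hf\|\xi\|^2$, and let $\xi\in\R^2$ follow the sequence of Lemma \ref{lem:hex} with $\rho_0=c_1/N$.

For $K<k\le N$, the total slack is at least $(1/40-Cc_1^2)/(kN^2)$, which is nonnegative for a small absolute $c_1>0$. At all other steps it is zero. By Lemma \ref{lem:slack}, the joint sequence is a run of APBM whose models are maxima of two cuts and satisfy Assumption \ref{A1}. It starts at distance at most $C$ from the minimizer. By Lemmas \ref{lem:slow} and \ref{lem:hex},
\[
f(x^k)\ge k^{-2}\quad(k\le N),\qquad f(x^k)\ge\hf\rho_k^2\ge cN/k^3\quad(k>N).
\]

Both $f_1$ and $f$ are $(c_2/\sqrt N)$-strongly convex for an absolute $c_2>0$. If $N=\lfloor c_2^2\kappa^2\rfloor\ge K$, then $f$ proves Theorem \ref{thm:lower}(a) and $f_1$ proves Theorem \ref{thm:lower}(b), after rescaling to the given $L$ and $R$. Otherwise $\kappa$ is bounded by an absolute constant. In that case the planar run of Section \ref{sec:ex} proves (a), and the range in (b) is empty for small $c$.

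Theorem \ref{thm:grad}(a) follows from \eqref{sizes}, \eqref{sums} and $\sum_{k=1}^Nt_k=t_N^2\ge(N+1)^2/4$. For (b) and (c) we may assume $N\ge K$, at the cost of a constant. In the joint example, the planar block of the gradient equals the planar block of the point. For $1\le k\le N$, it has norm at least $c/N$ at both $x^k$ and $y^k$, by Lemma \ref{lem:hex} and the first line of \eqref{hex}. This proves (b). Part (c) is contained in Lemma \ref{lem:slow}.\qed

\subsection{Proofs of Theorem \ref{thm:good} and Remark \ref{rem:short}}\label{app:good}
We use Step 1 of Appendix \ref{app:upper}. Let $k\ge2$. By Assumption \ref{A2},
\[
a_{k+1}(x^k)\le\max\{a_k(x^k),\ell_{y^{k+1}}(x^k)\}.
\]
If the first term attains the maximum, then \eqref{ak} gives $\hf\|s_k\|^2\le D_k+b_k\le D_k+D_{k-1}$. Otherwise, \eqref{minor} applied to $\ell_{y^{k+1}}$ gives
\[
D_k\ge\hf\|g_{k+1}-h_k\|^2=\hf\|h_{k+1}+e_k\|^2,
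\]
so $\|h_{k+1}\|\le2\sqrt{2D_k}$. For every $j\ge1$ we have $\|s_{j+1}\|\le\|h_j\|+\sqrt{2D_j}$ and $\|h_j\|\le2\|s_j\|$. In both cases, therefore,
\[
\|s_{k+2}\|^2\le C(D_{k-1}+D_k+D_{k+1}).
\]
Summing and using \eqref{energy} and \eqref{sums}, we obtain
\begin{equation}\label{diss}
\sum_{j\ge1}j^2\|s_j\|^2\le CR^2,\qquad\sum_{j>k}\|s_j\|^2\le CE_k\quad(k\ge1).
\end{equation}
Here the first three terms of the first sum are bounded by \eqref{sums}, and the first two terms of the second by $\|s_j\|\le\|v_j\|+\|v_{j-1}\|$. The gradient bound follows from \eqref{sizes}.

Now let $f$ be strongly convex. Then $\|x^j\|\le\kappa\|\nabla f(x^j)\|$, so \eqref{sizes} gives $P_j\le\ip{s_j}{x^j}\le4\kappa\|s_j\|^2$. With $I_j=\ip{x^j}{v_j}$, we have for $j\ge2$
\[
I_j-\beta_{j-1}I_{j-1}=\|v_j\|^2+\ip{v_j}{s_j}-\ip{x^j}{s_j}\ge E_j-9\kappa\|s_j\|^2.
\]
Sum over $k<j\le k+m$, where $m\le k$. We have $|I_j|\le2\sqrt\kappa E_k$ for $j\ge k$, and the numbers $1-\beta_{j-1}$ in this range sum to $O(1)$. By \eqref{diss}, $mE_{k+m}\le C_2\kappa E_k$ for an absolute constant $C_2$. With $m=\lceil2C_2\kappa\rceil$, this gives $E_{k+m}\le E_k/2$ for all $k\ge m$. For $k\ge2m$, iterating from the index $\lceil k/2\rceil$ and using \eqref{sums} yields $E_k\le CR^2k^{-2}e^{-ck/\kappa}$. For $k<2m$, the same bound follows directly from \eqref{sums}.

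For Remark \ref{rem:short}, suppose that $f$ is $L'$-smooth with $L'<1$. Then $a_{k+1}(x^k)\le f(x^k)\le P_k-\frac{1-L'}2\|s_k\|^2$, so $D_k\ge\frac{1-L'}2\|s_k\|^2$. This gives \eqref{diss} with constants depending on $L'$, and the rest of the proof is unchanged.\qed

\begin{thebibliography}{99}
\bibitem{zheng} Z. Zheng, J. Yin, S. Yang, and X. Wu, ``An accelerated proximal bundle method with momentum,'' arXiv:2604.00569, 2026.
\bibitem{liao} F.-Y. Liao, T. Madden, and Y. Zheng, ``An accelerated proximal bundle method for convex optimization,'' arXiv:2512.04523, 2025.
\bibitem{fersztand} D. Fersztand and X. A. Sun, ``On the acceleration of proximal bundle methods,'' arXiv:2504.20351, 2025.
\bibitem{lin} Z. Lin and Z. Zhang, ``Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration,'' arXiv:2609.11480, 2026.
\bibitem{nesterov} Y. Nesterov, ``A method for solving the convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 269, pp. 543--547, 1983.
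\bibitem{beck} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, no. 1, pp. 183--202, 2009.
\bibitem{li} B. Li, B. Shi, and Y.-X. Yuan, ``Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity,'' \emph{SIAM J. Optim.}, vol. 34, 2024.
\bibitem{bao} C. Bao, L. Chen, and J. Li, ``The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter,'' arXiv:2308.14080, 2023.
\bibitem{wang} Z. Wang and J. Peypouquet, ``Fast convex optimization via inertial systems with asymptotically vanishing viscosity and Hessian-driven damping,'' arXiv:2506.21730, 2025.
\bibitem{kim} D. Kim and J. A. Fessler, ``Generalizing the optimized gradient method for smooth convex minimization,'' \emph{SIAM J. Optim.}, vol. 28, no. 2, pp. 1920--1950, 2018.
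\bibitem{shi} B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, ``Understanding the acceleration phenomenon via high-resolution differential equations,'' \emph{Math. Program.}, vol. 195, pp. 79--148, 2022.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, pp. 307--345, 2017.
\bibitem{goujaud} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{pokutta} S. Pokutta and B. Stellato, ``The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization,'' arXiv:2610.15125, 2026.
\bibitem{su} W. Su, S. Boyd, and E. J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol. 17, no. 153, pp. 1--43, 2016.
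\end{thebibliography}

\end{document}
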